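\documentclass[10pt]{article}

\usepackage{amsfonts,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assu}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pty}{\operatorname{par}}

\title{Exact leave-one-out CV with about $\sqrt n$ retrainings \\
and its optimality in linear classification problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

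\begin{abstract}
The leave-one-out cross-validation (LOOCV) error of a classifier is defined by $n$ retrainings. Safe sensitivity bounds skip some of them without changing the answer, but existing methods do not guarantee how many are skipped. We give a safe rule that leaves $O(d^{9/2}L^3\sqrt n)$ instances to be retrained in expectation. Here $d$ is the input dimension and $L$ is logarithmic in the numerical parameters of the problem, including the regularization parameter. The bound holds for every distribution of bounded inputs, and for a random train/test split of an arbitrary dataset, on average over $\sqrt n$ consecutive training set sizes. The resulting LOOCV error is exact for logistic regression and support vector machines. For general nonincreasing convex losses and convex penalties it is exact up to a margin tolerance that enters only through $L$. Apart from factors polynomial in $d$ and $L$, the running time falls from $n^2$ to $n^{3/2}$. We also prove that the exponent $3/2$ is optimal for independent, identically distributed data under the Strong Exponential Time Hypothesis.

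\vspace{.1in}
\noindent
Leave-one-out Cross-validation, Sensitivity Analysis, Safe Screening, Support Vector Machines, Logistic Regression, Fine-grained Complexity
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the number of instances $n$ is much larger than the input dimension $d$, logistic regression (LR) and the linear support vector machine (SVM) can be trained to high accuracy in time nearly linear in $n$. Leave-one-out cross-validation (LOOCV) repeats the training $n$ times, so its cost is quadratic. Incremental learning \cite{CP} and early stopping \cite{FLM} make each repetition cheaper, but the total stays quadratic as long as each repetition reads the data.

Okumura, Suzuki and Takeuchi \cite{OST} proposed a sensitivity analysis framework that avoids many of the repetitions. LOOCV needs only the \emph{sign} of one linear score of each retrained classifier. Following the idea of safe screening \cite{EVR}, they enclose the retrained coefficients in a ball, and they retrain only if the score takes both signs on that ball. Related bounds appear in \cite{Joachims,SOST}, and the framework was extended to further losses and penalties in \cite{HHTT}. These methods are exact and perform well in experiments. However, they come with no bound on the number of instances that they fail to decide. That number can be of order $n$: for LR on data with overlapping classes, the lower bounds of \cite{OST} tend to $-\infty$ as the regularization parameter tends to zero.

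This leaves open how much sensitivity analysis can be \emph{guaranteed} to save. In this paper we determine the answer as a power of $n$. Write $L$ for the logarithm of a bound on the numerical parameters of the problem. Our main results are the following.
\begin{itemize}
\item A safe rule based on level sets of the training objective decides all but $O(d^{9/2}L^3\sqrt n)$ instances in expectation (Theorem~\ref{theo:count}). It needs no density, margin or noise condition on the data. Hence LOOCV takes expected time $n^{3/2}(dL)^{O(1)}$ (Corollary~\ref{coro:time}).
\item Under the Strong Exponential Time Hypothesis (SETH), no algorithm achieves time $n^{3/2-\delta}(dL)^{O(1)}$ for a constant $\delta>0$ on independent samples from arbitrary distributions (Theorem~\ref{theo:lower}). This holds for each of the logistic, hinge and squared hinge losses.
\end{itemize}
The expectation in the first result includes an average over about $\sqrt n$ consecutive training set sizes, as explained in \S\ref{subsec:random}. The lower bound holds in the same model. The upper bound also implies that an unbiased estimate of the LOOCV error, with error any prescribed fraction of $n^{-1/2}$, can be computed in time nearly linear in $n$ (Corollary~\ref{coro:estimate}).

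We know of no earlier distribution-free subquadratic guarantee for exact LOOCV of these classifiers. Newton and influence function approximations \cite{RM,GSLJB,Bellec} are accurate under conditions on the data or on the curvature, and some apply in much higher dimension than our result. They do not return the exact error count. The tree method of \cite{JGS} evaluates incremental learners, with an error governed by their stability. Fast exact methods for kernel machines \cite{WZ} share a matrix computation whose own cost is at least quadratic. Conditional quadratic lower bounds are known for training kernel machines on worst-case inputs \cite{BIS}. In our lower bound, training is easy and the input is an independent sample.

The analysis draws on several known ideas. Kearns and Ron \cite{KR} compared the LOOCV error with the training error through uniform convergence. Watanabe \cite{Watanabe} related the gap between Bayesian LOOCV and training losses to a posterior variance. Our main technical contribution is an inequality, valid for every dataset, that bounds the number of \emph{undecided} instances by gaps of this kind. The level sets are summarized by the barycentric spanners of \cite{AK}. The lower bound makes a classifier solve a linear program, as was done for SVM regularization paths in \cite{GJM}. The new difficulty there is to read the effect of one deleted instance through sampling noise about $\sqrt n$ times larger.

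In \S\ref{sec:setup} we state the setting and outline the argument. In \S\ref{sec:method} we present the sensitivity bounds, the LOOCV algorithm and its guarantee. The lower bound is in \S\ref{sec:lower}, and \S\ref{sec:conc} concludes. Proofs are collected in Appendix~\ref{app:proof}.

\section{Preliminaries and basic idea}
\label{sec:setup}

\subsection{Problem setup}

An instance $(x_i,y_i)\in\RR^d\times\{-1,+1\}$ is represented by $z_i:=y_ix_i$. Its \emph{margin} under a coefficient vector $\beta$ is $z_i^\top\beta$. For an index set $\cD$, the training objective is
\begin{align}
\label{eq:objective}
F_\cD(\beta):=\sum_{i\in\cD}\phi(z_i^\top\beta)+\rho(\beta)+\frac\lambda2\|\beta\|^2 ,
\end{align}
where $\phi$ is a loss and $\rho$ is an optional extra penalty, such as a multiple of the $L_1$ norm. We write $F:=F_{[n]}$. Let $\beta^*$ and $\beta^*_{(-h)}$ minimize $F$ and $F_{[n]\setminus\{h\}}$, respectively, and let $F^*:=F(\beta^*)$. Then
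\begin{align*}
\text{LOOCV error}:=\frac1n\,\bigl|\{h\in[n]: z_h^\top\beta^*_{(-h)}\le0\}\bigr| .
\end{align*}
We call $z_h^\top\beta^*_{(-h)}$ the \emph{left-out margin} of $h$. The leave-one-out problems of \cite{OST} are obtained by taking $\rho=0$ and $\lambda$ equal to $n-1$ times their regularization parameter.

We collect all numerical parameters in a power of two $\kappa\ge2$, and put $L:=\log_2\kappa$.

\begin{assu}
\label{assu}
The loss $\phi:\RR\to[0,\infty)$ is convex and nonincreasing, and $\phi(0)\le\kappa$. Either $\phi'$ is $\kappa$-Lipschitz (the \emph{smooth case}) or $\phi$ is $\kappa$-Lipschitz. The penalty $\rho\ge0$ is convex and $\kappa$-Lipschitz, and $\rho(0)=0$. Moreover $n,d\le\kappa$, $\|z_i\|\le\kappa$ and $\kappa^{-1}\le\lambda\le\kappa$.
\end{assu}

Examples are the logistic loss $\log(1+e^{-t})$, the hinge loss $\max\{0,1-t\}$ and the squared hinge loss. Our bounds depend on $\kappa$ only through $L$, so $\lambda$ may be extremely small.

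We also use a tolerance $\varepsilon\in[\kappa^{-1},1]$. We say that LOOCV is computed \emph{with tolerance $\varepsilon$} if every instance is reported correctly, except that left-out margins in $(0,4\varepsilon]$ may be reported as errors. The tolerance will be removed for LR and SVMs. Our upper bounds on time count arithmetic operations. We assume that $\phi$, its Moreau envelopes, $\rho$ and their subgradients can be evaluated in $(dL)^{O(1)}$ operations.

\subsection{Random training sets}
\label{subsec:random}

Let $z_1,\dots,z_M$ be an exchangeable random sequence. The training set is $z_1,\dots,z_n$, where $n$ is uniform on $\{N-k+1,\dots,N\}$ and independent of the sequence, and $1\le k\le N<M$. The functions $\phi,\rho$ and the numbers $\lambda,\kappa,\varepsilon$ are fixed before $n$ and the sequence are drawn. We call this the \emph{standard model} when $k=\lceil\sqrt N\rceil$ and one of the following holds.
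\begin{itemize}
\item[(i)] The $z_i$ are independent draws from an arbitrary distribution, and $M=2N$.
\item[(ii)] The $z_i$ are a uniformly random ordering of an arbitrary fixed dataset, and $M-N$ is at least a constant fraction of $N$.
\end{itemize}
Instances beyond the $n$th are used only in the analysis. Case (ii) is a random train/test split, with no assumption on how the data were generated. Anyone who has $N$ independent instances can enter case (i) by discarding a random number, smaller than $\sqrt N$, of them.

\subsection{Basic idea}

Leaving an instance out cannot increase its own margin:
\begin{align}
\label{eq:monotone}
z_h^\top\beta^*_{(-h)}\le z_h^\top\beta^* .
\end{align}
Indeed, if the two minimizers differ, then adding their strict optimality inequalities gives $\phi(z_h^\top\beta^*_{(-h)})>\phi(z_h^\top\beta^*)$. Thus the fraction of instances whose outcome changes when they are left out equals the LOOCV error minus the training error. This is essentially a generalization gap, which is $O(\sqrt{d/n})$ for halfspaces.

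This observation does not give an algorithm. A safe rule must also leave undecided the instances that it cannot tell apart from those that change, and there may be many more of these. To count them we consider a randomized classifier with density proportional to $\exp(-F/T)$. We show that if our rule cannot decide $h$, then at some temperature $T$ the margin of $h$ under this classifier is spread out. Leaving $h$ out then lowers the margin distribution by a definite amount. The randomized classifier obeys the same generalization bound, so this can happen for only a few instances. It appears only in the proof; the rule itself is deterministic.

\section{Quick sensitivity analysis via level sets}
\label{sec:method}

Until \S\ref{subsec:cost} we work in the smooth case and write $\alpha(t):=-\phi'(t)$. Let $\tau_0:=\kappa^{-40}$, and let $\cT$ be the set of powers of two in $[\tau_0,\tau_0^{-1}]$, so that $|\cT|=O(L)$. Fix any $\hat\beta$ with $F(\hat\beta)\le F^*+\tau_0$, and put $m_i:=z_i^\top\hat\beta$. For $\tau\in\cT$, define a level set and its width by
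\begin{align*}
K_\tau:=\{\delta\in\RR^d:F(\hat\beta+\delta)\le F(\hat\beta)+\tau\},
\qquad
w_\tau(\eta):=\max_{\delta\in K_\tau}|\eta^\top\delta| .
\end{align*}
Each level set can be summarized by $d$ vectors.

\begin{lemm}
\label{lemm:spanner}
For each $\tau\in\cT$, one can compute in time $n(dL)^{O(1)}$ vectors $\delta_{\tau,1},\dots,\delta_{\tau,d}\in K_\tau$ such that $W_\tau(\eta):=4\sum_{j}|\eta^\top\delta_{\tau,j}|$ satisfies
\begin{align*}
w_\tau(\eta)\le W_\tau(\eta)\le4d\,w_\tau(\eta)\qquad\text{for all }\eta\in\RR^d .
\end{align*}
\end{lemm}

These vectors yield bounds on every linear score of an updated classifier.

\begin{theo}
\label{theo:bounds}
Let $\beta^*_{\rm new}$ be the solution after the instances indexed by $\cA$ are added and those indexed by $\cR$ are removed. Suppose that $\tau\in\cT$ satisfies
\begin{align}
\label{eq:test}
\sum_{i\in\cR}\bigl[\phi(m_i-W_\tau(z_i))-\phi(m_i)\bigr]
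+\sum_{i\in\cA}\bigl[\phi(m_i)-\phi(m_i+W_\tau(z_i))\bigr]<\tau .
\end{align}
Then, for every $\eta\in\RR^d$,
\begin{align*}
\eta^\top\hat\beta-W_\tau(\eta)\le\eta^\top\beta^*_{\rm new}\le\eta^\top\hat\beta+W_\tau(\eta).
\end{align*}
\end{theo}

Trying all $\tau\in\cT$ takes $O((|\cA|+|\cR|+1)d^2L)$ operations and loss evaluations. As in \cite{OST}, the unmodified instances are not read.

\subsection{Quick leave-one-out cross-validation}

Algorithm~\ref{alg} applies Theorem~\ref{theo:bounds} with $\cA=\emptyset$ and $\cR=\{h\}$. It sorts the instances into errors $\cE$, correctly classified instances $\cC$, and undecided instances $\cU$. Instances with a negligible gradient are handled by a ball bound of the kind used in \cite{OST}.

\begin{algorithm}[t]
\caption{LOOCV by level set screening}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z_1,\dots,z_n$ and a tolerance $\varepsilon$
\STATE Compute $\hat\beta$ and the vectors of Lemma~\ref{lemm:spanner} for all $\tau\in\cT$
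\FOR{$h=1,\dots,n$}
\IF{$m_h<2\varepsilon$}
\STATE put $h$ in $\cE$
\ELSIF{$\alpha(m_h)\le\kappa^{-6}$}
\STATE put $h$ in $\cC$
\ELSIF{some $\tau\in\cT$ has $W_\tau(z_h)\le m_h/2$ and $\phi(m_h-W_\tau(z_h))-\phi(m_h)<\tau$}
\STATE put $h$ in $\cC$
\ELSE
\STATE put $h$ in $\cU$ and retrain without $h$
\ENDIF
\ENDFOR
\ENSURE $\bigl(|\cE|+|\{h\in\cU:z_h^\top\beta^*_{(-h)}\le0\}|\bigr)/n$
\end{algorithmic}
\end{algorithm}

\begin{coro}
\label{coro:safe}
On every dataset, $z_h^\top\beta^*_{(-h)}\ge\varepsilon$ for $h\in\cC$, and $z_h^\top\beta^*_{(-h)}\le z_h^\top\beta^*\le3\varepsilon$ for $h\in\cE$.
\end{coro}

\subsection{The number of retrainings}

The following is our main result.

\begin{theo}
\label{theo:count}
Suppose that the smooth case of Assumption~\ref{assu} holds. In the model of \S\ref{subsec:random}, let $r:=\min\{N-k+1,\,M-N\}$. There is an absolute constant $C$ such that Algorithm~\ref{alg} satisfies
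\begin{align*}
\EE\,\frac{|\cU|}{n}\le C\,d^4L^3\Bigl(\sqrt{\frac dr}+\frac1k\Bigr).
\end{align*}
In particular, $\EE|\cU|=O(d^{9/2}L^3\sqrt N)$ in the standard model.
\end{theo}

By Markov's inequality, a bound of the same order holds at each of $99\%$ of the $\lceil\sqrt N\rceil$ sizes. Under Assumption~\ref{assu} alone it cannot hold at every size. For example, take $d=1$, all $z_i=1$, the squared hinge loss, $\rho(\beta)=(2N-1)|\beta|$ and $\lambda=1$. At $n=N$ we have $\beta^*=1/(2N+1)$ and $\beta^*_{(-h)}=0$. For small $\varepsilon$, Corollary~\ref{coro:safe} then forces $\cU=[N]$.

\subsection{Exactness and computational cost}
\label{subsec:cost}

For a nonsmooth loss, we carry out the screening with a slightly smoothed loss and retrain with the original one.

\begin{coro}
\label{coro:time}
Suppose that Assumption~\ref{assu} holds, in the smooth or the nonsmooth case. In the standard model, LOOCV can be computed with tolerance $\varepsilon$ by a preprocessing step of time $N(dL)^{O(1)}$, followed by $O(d^{9/2}L^3\sqrt N)$ retrainings in expectation. The expected total time is $N^{3/2}(dL)^{O(1)}$. The tolerance can be removed in the following cases.
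\begin{itemize}
\item[(a)] The loss is smooth, $\alpha(0)\ge\kappa^{-1}$, $\rho=0$, and every nonzero $z_i$ has norm at least $\kappa^{-1}$. Then the same bound on the number of exact retrainings holds for the exact LOOCV error.
\item[(b)] The loss is the hinge or squared hinge loss, $\rho=\lambda_1\|\cdot\|_1$ with $\lambda_1\ge0$, and $\lambda$, $\lambda_1$ and the data are rational with a common denominator at most $\kappa$. Then the exact LOOCV error is computed with $O(d^{15/2}L^3\sqrt N)$ retrainings and in time $N^{3/2}(dL)^{O(1)}$, both in expectation.
\end{itemize}
\end{coro}

Case (a) includes both losses studied in \cite{OST}. Its norm condition is automatic if the inputs contain a constant feature. In all cases the output is correct on every dataset, and only the cost is random.

For model assessment it may suffice to know the LOOCV error to a small fraction of $N^{-1/2}$. Then the number of retrainings depends on $N$ only through $L$.

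\begin{coro}
\label{coro:estimate}
In the setting of Corollary~\ref{coro:time}, suppose that we retrain only $s$ instances, drawn independently and uniformly from $\cU$. This gives an unbiased estimate of the output of the full algorithm, with mean absolute error $O(d^{9/2}L^3/\sqrt{sN})$. In case (b), $L$ is replaced by $dL$.
\end{coro}

\section{Optimality of the exponent $3/2$}
\label{sec:lower}

One might hope that tighter bounds, or sharing work between retrainings, would bring exact LOOCV down to nearly linear time. We show that this is impossible under a standard hypothesis.

The \emph{Orthogonal Vectors (OV) problem} asks whether two sets of $\nu$ vectors in $\{0,1\}^D$, where $D=\lceil(\log_2\nu)^2\rceil$, contain an orthogonal pair with one vector from each set. The \emph{OV conjecture} states that no randomized algorithm solves it in time $O(\nu^{2-\delta})$ for any $\delta>0$. It follows from randomized SETH \cite{Williams,IPZ}.

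Fix a convex nonincreasing loss $\phi\ge0$ such that, for some constants $\alpha_0,C_0>0$,
\begin{align}
\label{eq:losscond}
\phi(t)\le\phi(0)-\alpha_0t+C_0t^2\quad(|t|\le1),
\qquad
\phi(t)\le C_0/t\quad(t\ge1).
\end{align}
The logistic, hinge and squared hinge losses all qualify.

\begin{theo}
\label{theo:lower}
Let $\phi$ satisfy \eqref{eq:losscond} and the loss conditions of Assumption~\ref{assu}. Let $\rho=0$ and $\delta>0$. If the OV conjecture holds, then no randomized algorithm running in time $N^{3/2-\delta}(dL)^{O(1)}$ has the following property: for every integer $\lambda$ and every distribution on nonzero integer vectors obeying Assumption~\ref{assu}, it returns the LOOCV error of an independent sample with probability at least $2/3$.

This holds whether $n=N$ or $n$ is drawn as in the standard model, and even if tolerance $\kappa^{-1}$ is allowed. For arbitrary datasets in place of independent samples, the same statement holds with $2-\delta$ in place of $3/2-\delta$.
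\end{theo}

The hard instances have $d=O(\log^2N)$ and $L=O(\log N)$. Corollary~\ref{coro:time} therefore has the right exponent. The last statement shows that the randomness of the training set is essential for any polynomial saving.

In the construction, instances with large norm act as constraints of a linear program, and instances with small norm add up to its objective. Certain coordinates of the optimum are integer counters. Sampling noise moves them by about $\sqrt N$, while a deletion moves them by at most one. The constraints extract the \emph{parities} of the counters and use them as the address of an OV vector. The noise then merely permutes the addresses. About $\sqrt N$ left-out instances are nearly tied, and each tie is broken by comparing the addressed vector with about $N$ others.

\section{Conclusions and future works}
\label{sec:conc}

We showed that safe sensitivity analysis reduces LOOCV of convex linear classifiers to about $\sqrt n$ retrainings, whatever the data distribution and with logarithmic dependence on the regularization parameter. Under SETH, the resulting exponent $3/2$ cannot be improved.

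The result concerns the regime $n\gg d$. We have not optimized the power of $d$, and we make no claim about practical speed. It would be interesting to know whether $\sqrt{dn}\,L^{O(1)}$ retrainings suffice. It also remains open whether time $n^{3/2}(dL)^{O(1)}$ can be achieved at every individual sample size.

\appendix
\section{Proofs}
\label{app:proof}

\subsection{The sensitivity bounds}

We first record some estimates for the smooth case. Comparing $F^*$ with $F(0)$ gives $\|\beta^*\|\le(2n\phi(0)/\lambda)^{1/2}\le\kappa^2$. Strong convexity gives $\|\hat\beta-\beta^*\|\le(2\tau_0/\lambda)^{1/2}\le\kappa^{-19}$. Hence
\begin{align}
\label{eq:center}
|m_h-z_h^\top\beta^*|\le\kappa^{-18},\qquad |m_h|\le2\kappa^3 .
\end{align}
If $\delta\in K_\tau$, then $F\le F^*+2\tau$ at both $\hat\beta$ and $\hat\beta+\delta$. Therefore
\begin{align}
\label{eq:radius}
\|\delta\|\le4\sqrt{\tau/\lambda}\qquad(\delta\in K_\tau).
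\end{align}
By convexity, for every $s\ge1$,
\begin{align}
\label{eq:shrink}
F(\hat\beta+\delta)\le F(\hat\beta)+s\tau\quad\Longrightarrow\quad\delta/s\in K_\tau .
\end{align}
Finally, $\alpha$ is nonnegative and nonincreasing. Since $\phi\ge0$ and $\phi'$ is $\kappa$-Lipschitz, $\alpha(0)\le(2\kappa\phi(0))^{1/2}\le2\kappa$.

\begin{proof}[Proof of Lemma~\ref{lemm:spanner}]
We use the exchange procedure of \cite{AK}. The function $F$ is $\kappa^{O(1)}$-Lipschitz on the unit ball around $\hat\beta$. So $K_\tau$ contains a ball of radius $r_0=\kappa^{-O(1)}$ around the origin, and by \eqref{eq:radius} it lies in a ball of radius $r_1=\kappa^{O(1)}$. The ellipsoid method \cite{GLS} maximizes a linear function $c$ over $K_\tau$ to additive error $r_0\|c\|/2$ with $(dL)^{O(1)}$ evaluations of $F$ and a subgradient. Applying it to $c$ and $-c$, we find $\delta\in K_\tau$ with $|c(\delta)|\ge\frac12\max_{K_\tau}|c|$.

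Start with $r_0$ times the standard basis. For each $j$, let $c_j$ be the $j$th coordinate function of the current basis, and find such a $\delta$ for $c_j$. If $|c_j(\delta)|>2$, replace the $j$th basis vector by $\delta$ and scan again. Each replacement more than doubles the absolute determinant, which starts at $r_0^d$ and never exceeds $r_1^d$. So there are $O(dL)$ replacements. At the end, $|c_j|\le4$ on $K_\tau$ for all $j$, which gives $w_\tau\le W_\tau$. The other inequality holds because the basis vectors lie in $K_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:bounds}]
It suffices to show that $\beta^*_{\rm new}-\hat\beta\in K_\tau$. Otherwise the segment from $\hat\beta$ to $\beta^*_{\rm new}$ contains a point $\hat\beta+\delta$ with $F(\hat\beta+\delta)=F(\hat\beta)+\tau$. By convexity, the new objective is no larger at this point than at $\hat\beta$. Subtracting it from $F$ gives
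\begin{align*}
\tau\le\sum_{i\in\cR}\bigl[\phi(m_i+z_i^\top\delta)-\phi(m_i)\bigr]
+\sum_{i\in\cA}\bigl[\phi(m_i)-\phi(m_i+z_i^\top\delta)\bigr].
\end{align*}
Since $|z_i^\top\delta|\le W_\tau(z_i)$ and $\phi$ is nonincreasing, this contradicts \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:safe}]
The claim for $\cE$ follows from \eqref{eq:monotone} and \eqref{eq:center}. If $h$ passes the level set test, Theorem~\ref{theo:bounds} shows that its left-out margin is at least $m_h/2\ge\varepsilon$.

Suppose that $m_h\ge2\varepsilon$ and $\alpha(m_h)\le\kappa^{-6}$. Put $\mu:=z_h^\top\beta^*$, so that $\alpha(\mu)\le2\kappa^{-6}$ by \eqref{eq:center}. The vector $\alpha(\mu)z_h$ is a subgradient of $F_{[n]\setminus\{h\}}$ at $\beta^*$. Strong convexity gives $\|\beta^*-\beta^*_{(-h)}\|\le\alpha(\mu)\|z_h\|/\lambda$. So the left-out margin is at least $2\varepsilon-\kappa^{-18}-2\kappa^{-3}\ge\varepsilon$.
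\end{proof}

\subsection{The number of undecided instances}

In this subsection $c$ and $C$ denote positive absolute constants. We first construct a length scale $u(m)$ on which the slope of the loss is nearly constant, and one bounded function $\psi$ that detects changes of margin on that scale.

\begin{lemm}
\label{lemm:scale}
There are a function $u:[0,\infty)\to[\kappa^{-8},\infty)$ and a continuous nondecreasing function $\psi:\RR\to[0,1]$, depending only on $\phi$ and $\kappa$, with the following property. Suppose that $2/\kappa\le m\le2\kappa^3$ and $\alpha(m)>\kappa^{-6}$. Then $u(m)\le m/2$, and for all $t$ with $|t-m|\le u(m)$,
\begin{align*}
\tfrac12\alpha(m)\le\alpha(t)\le2\alpha(m),
\qquad
\psi'(t)\ge\frac{c}{L^2u(m)} .
\end{align*}
\end{lemm}

\begin{proof}
For each power of two in $[\kappa^{-7},2\kappa]$ that $\alpha$ attains on $[0,\infty)$, choose one point of $[0,\infty)$ where it is attained. Let $\cQ$ consist of these $O(L)$ points and $0$. Define
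\begin{align*}
u(t):=\max\{\tfrac12\dist(t,\cQ),\ \kappa^{-8}\}.
\end{align*}
Since $0\in\cQ$ and $m\ge2/\kappa$, we have $u(m)\le m/2$.

If $u(m)=\kappa^{-8}$, then $|\alpha(t)-\alpha(m)|\le\kappa^{-7}\le\alpha(m)/2$. Otherwise $[m-u(m),m+u(m)]$ contains no point of $\cQ$. If $\alpha(t)$ were outside $[\alpha(m)/2,2\alpha(m)]$, a power of two in $[\kappa^{-7},2\kappa]$ would lie strictly between $\alpha(t)$ and $\alpha(m)$. By continuity and monotonicity, it would be attained between $t$ and $m$ and nowhere else. This would put a point of $\cQ$ in the interval, a contradiction.

Let $\psi$ be the distribution function of the density $1/(Zu(t))$ on $[0,\kappa^5]$. Its normalizing constant satisfies
\begin{align*}
Z=\int_0^{\kappa^5}\frac{dt}{u(t)}
\le\sum_{q\in\cQ}\int_0^{\kappa^5}\min\Bigl\{\frac2{|t-q|},\kappa^8\Bigr\}dt=O(L^2).
\end{align*}
If $|t-m|\le u(m)$, then $0<t<\kappa^5$. Also $u(t)\le\frac32u(m)$, because $u$ is $\frac12$-Lipschitz. This proves the bound on $\psi'$.
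\end{proof}

For an index set $\cD$ and $T\in\cT$, let $\pi_{\cD,T}$ be the probability measure on $\RR^d$ with density proportional to $\exp(-F_\cD/T)$. It exists because $\lambda>0$. Define
\begin{align*}
\Psi_T(z;\cD):=\int\psi(z^\top\beta)\,d\pi_{\cD,T}(\beta),
\qquad
\Delta_{h,T}:=\Psi_T(z_h;[n])-\Psi_T(z_h;[n]\setminus\{h\}).
\end{align*}
The next lemma is the central step. It involves no assumption on how the data were drawn.

\begin{lemm}
\label{lemm:key}
For all $h\in[n]$ and $T\in\cT$ we have $\Delta_{h,T}\ge0$. For every $h\in\cU$ there is $T\in\cT$ with $\Delta_{h,T}\ge c/(d^4L^2)$. Consequently,
\begin{align}
\label{eq:key}
|\cU|\le C\,d^4L^2\sum_{T\in\cT}\sum_{h\in[n]}\Delta_{h,T}.
\end{align}
\end{lemm}

\begin{proof}
Write $\pi:=\pi_{[n],T}$. Let $X:=z_h^\top\beta$ with $\beta\sim\pi$, and let $X'$ be an independent copy. For any positive function $g$ with $\EE g(X)<\infty$,
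\begin{align}
\label{eq:cheb}
\EE\psi(X)-\frac{\EE[g(X)\psi(X)]}{\EE g(X)}
=\frac{\EE\bigl[(g(X')-g(X))(\psi(X)-\psi(X'))\bigr]}{2\,\EE g(X)} .
\end{align}
This identity holds for any law of $X$. It shows that reweighting by a nonincreasing function cannot increase the mean of $\psi$. Leaving out $h$ reweights the law of $X$ by the nonincreasing function $e^{\phi/T}$. Hence $\Delta_{h,T}\ge0$.

Now let $h\in\cU$. Put $m:=m_h$, $a:=\alpha(m)$, $u:=u(m)$ and $I:=[m-u,m+u]$, and abbreviate $w_\tau(z_h)$ and $W_\tau(z_h)$ to $w_\tau$ and $W_\tau$. Lemma~\ref{lemm:scale} applies to $m$.

\emph{Step 1: choice of the temperature.}
Let $\tau$ be the power of two in $(au,2au]$. It belongs to $\cT$, since $\kappa^{-14}\le au\le2\kappa^4$. If $W_\tau\le u/2$, then $W_\tau\le m/2$ and $\phi(m-W_\tau)-\phi(m)\le au<\tau$, so $h$ would be in $\cC$. Therefore $W_\tau>u/2$, and $w_\tau>u/(8d)$ by Lemma~\ref{lemm:spanner}.

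On the other hand, \eqref{eq:radius} gives $w_{\tau_0}\le4\kappa^{-18}\le\kappa^{-12}\le u/(8d)$. Let $T$ be the largest element of $\cT$ with $w_T\le u/(8d)$. Then $T\le\tau/2$, and $w_{2T}\le2w_T$ by \eqref{eq:shrink}. Thus
\begin{align}
\label{eq:T}
T\le au,\qquad\frac u{16d}<w_T\le\frac u{8d}.
\end{align}

\emph{Step 2: $X$ usually lies in $I$.}
Let $G(\delta):=(F(\beta^*+\delta)-F^*)/T$. Convexity gives $G(\delta/2)\le G(\delta)/2$, so $\int e^{-G/2}\le2^d\int e^{-G}$. In other words, the mean of $e^{(F-F^*)/(2T)}$ under $\pi$ is at most $2^d$. By Markov's inequality,
\begin{align*}
\pi(F>F^*+8dT)\le2^de^{-4d}\le\tfrac18 .
\end{align*}
Outside this event, \eqref{eq:shrink} and \eqref{eq:T} give $|X-m|\le8d\,w_T\le u$. Hence $\Pr(X\notin I)\le1/8$.

\emph{Step 3: $X$ is spread out.}
Let $\theta:=1/(2(d+2))$ and $l:=\theta w_T/4$, so that $l\ge u/(384d^2)$. Let $J$ be any interval of length $l$, and put $A:=\{\beta:z_h^\top\beta\in J\}$. We claim that $\pi(A)\le2/3$.

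Choose $\delta\in K_T$ with $|z_h^\top\delta|=w_T$. At one of the points $\hat\beta$ and $\hat\beta+\delta$, the margin of $h$ is at distance at least $w_T/2$ from the midpoint of $J$. Call this point $\beta_0$, and note that $F(\beta_0)\le F^*+2T$. The map $S(\beta):=(1-\theta)\beta+\theta\beta_0$ satisfies $F(S(\beta))\le F(\beta)+2\theta T$ by convexity. A change of variables gives
\begin{align*}
\pi(S(A))\ge(1-\theta)^de^{-2\theta}\pi(A)\ge\tfrac12\pi(A).
\end{align*}
The margins on $S(A)$ form an interval of length at most $l$, whose midpoint is at distance at least $\theta w_T/2=2l$ from that of $J$. So $A$ and $S(A)$ are disjoint, and the claim follows.

For $t\in\RR$, let $\bar t$ be the point of $I$ nearest to $t$. By Step 2 and the claim, $\bar X$ lies in any given interval of length $l$ with probability at most $2/3+1/8=19/24$. Therefore
\begin{align}
\label{eq:variance}
\EE(\bar X-\bar X')^2\ge\frac5{24}\cdot\frac{l^2}4\ge\frac{c\,u^2}{d^4}.
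\end{align}

\emph{Step 4: leaving out $h$ lowers $X$.}
Let $g(t):=\exp(-(\bar t-m)/(2u))$, which takes values in $[e^{-1/2},e^{1/2}]$. On $I$ we have $\alpha(t)/T\ge(a/2)/(au)=1/(2u)$, and outside $I$ the function $g$ is locally constant. Hence $e^{\phi/T}/g$ is nonincreasing on $\RR$.

Reweight first by $g$ and then by $e^{\phi/T}/g$. The second reweighting cannot increase the mean of $\psi$, so $\Delta_{h,T}$ is at least the quantity in \eqref{eq:cheb}. The two factors in its numerator have the same sign, and
\begin{align*}
|g(X)-g(X')|\ge\frac{e^{-1/2}}{2u}\,|\bar X-\bar X'|,
\qquad
|\psi(X)-\psi(X')|\ge\frac c{L^2u}\,|\bar X-\bar X'| .
\end{align*}
Together with \eqref{eq:variance}, this gives $\Delta_{h,T}\ge c/(d^4L^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:count}]
Fix $T\in\cT$, and put
\begin{align*}
p_n:=\EE\,\Psi_T(z_1;[n]),\qquad q_n:=\EE\,\Psi_T(z_{n+1};[n]).
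\end{align*}
For a fixed size $n$, exchangeability gives $\EE\Delta_{h,T}=p_n-q_{n-1}$.

For $N-k<n\le N$ we have $r\le n$ and $n+r\le M$. The function $z\mapsto\Psi_T(z;[n])$ is an average of indicators of affine halfspaces $H=\{z:z^\top\beta\ge t\}$, because $\psi$ is a distribution function. Therefore
\begin{align*}
p_n-q_n
=\EE\,\frac1r\sum_{i=1}^r\bigl[\Psi_T(z_i;[n])-\Psi_T(z_{n+i};[n])\bigr]
\le\EE\sup_H\frac1r\sum_{i=1}^r\bigl[1_H(z_i)-1_H(z_{n+i})\bigr].
\end{align*}
Swapping $z_i$ with $z_{n+i}$ preserves the joint law. So in the last expression we may multiply the $i$th term by an independent uniform sign $\sigma_i$.

For a class of VC dimension $v$ and any fixed points, $\EE_\sigma\sup_H|\sum_{i\le r}\sigma_i1_H(z_i)|\le C\sqrt{vr}$; see \cite[\S8.3]{Vershynin}. Affine halfspaces have $v=d+1$. It follows that $p_n-q_n\le C\sqrt{d/r}$. Since $0\le q_n\le1$, summing over the sizes gives
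\begin{align*}
\sum_{n=N-k+1}^N(p_n-q_{n-1})
=\sum_{n=N-k+1}^N(p_n-q_n)+q_N-q_{N-k}
\le Ck\sqrt{d/r}+1 .
\end{align*}
Now divide \eqref{eq:key} by $n$, take expectations, and use $|\cT|=O(L)$. In the standard model $r=\Omega(N)$ and $k\ge\sqrt N$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:time}]
In the smooth case, combine Lemma~\ref{lemm:spanner}, Corollary~\ref{coro:safe} and Theorem~\ref{theo:count}. The ellipsoid method finds $\hat\beta$, and any one left-out margin to accuracy $\varepsilon$, in time $n(dL)^{O(1)}$. We report $h\in\cU$ as an error if its computed margin is at most $\varepsilon$.

If $\phi$ is only Lipschitz, screen with its Moreau envelope
\begin{align*}
\tilde\phi(t):=\min_s\Bigl\{\phi(s)+\frac{(t-s)^2}{2\gamma}\Bigr\},\qquad\gamma:=\kappa^{-10}.
\end{align*}
This loss satisfies the smooth case of Assumption~\ref{assu} with parameter $\kappa^{10}$, and $0\le\phi-\tilde\phi\le\gamma\kappa^2/2$. By strong convexity, replacing $\phi$ by $\tilde\phi$ moves each leave-one-out solution by at most $(n\gamma\kappa^2/\lambda)^{1/2}\le\kappa^{-3}$. So each left-out margin moves by at most $\kappa^{-2}\le\varepsilon/2$. For the original loss, the left-out margins are therefore positive on $\cC$ and at most $4\varepsilon$ on $\cE$.

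(a) Run the algorithm with parameter $\kappa^{11}$ and $\varepsilon=\kappa^{-11}$. We must show that each $h\in\cE$ is an error. This is clear if $z_h=0$. Otherwise let $\mu:=z_h^\top\beta^*\le3\varepsilon$. Then $\alpha(\mu)\ge\kappa^{-1}-3\kappa\varepsilon\ge1/(2\kappa)$. The gradient of $F_{[n]\setminus\{h\}}$ is $2\kappa^4$-Lipschitz. It equals $\alpha(\mu)z_h$ at $\beta^*$ and vanishes at $\beta^*_{(-h)}$. Co-coercivity of this gradient gives
\begin{align*}
z_h^\top(\beta^*-\beta^*_{(-h)})\ge\frac{\alpha(\mu)\|z_h\|^2}{2\kappa^4}\ge\frac1{4\kappa^7}\ge3\varepsilon .
\end{align*}
So the left-out margin is nonpositive.

(b) The objective is a strongly convex quadratic on each face of the arrangement of the hyperplanes $z_i^\top\beta=1$ and $\beta_j=0$. The point $\beta^*_{(-h)}$ lies in the relative interior of one face, and it minimizes the corresponding quadratic on the affine hull of that face. It is thus determined by a nonsingular Lagrange system of order at most $2d$. After denominators are cleared, the entries of this system are integers of size $\kappa^{O(1)}$. By Cramer's rule, a nonzero left-out margin has absolute value at least $\kappa^{-O(d)}$. Take $4\varepsilon$ below this bound. This replaces $L$ by $O(dL)$.
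\end{proof}

\begin{proof}[Proof of Corollary~\ref{coro:estimate}]
If $\cU$ is empty, no estimate is needed. Otherwise let $\hat p$ be the fraction of reported errors among the $s$ draws, and return $(|\cE|+\hat p|\cU|)/n$. Given the data, this is unbiased and has standard deviation at most $|\cU|/(2n\sqrt s)$. Apply Theorem~\ref{theo:count}.
\end{proof}

\subsection{The lower bound}

Symbols introduced in this subsection are independent of those in the preceding proofs, and constants may depend on $\phi$. Convexity and \eqref{eq:losscond} imply $\phi'(0)=-\alpha_0$. Hence $\phi(0)>0$, and $\phi(t)\ge\phi(0)-\alpha_0t$ for all $t$.

We first show that the classifier can solve a linear program, however many times each constraint occurs in the training set. Given a scale $K$ and an affine function $f(\xi)=f^0+(f^1)^\top\xi$ on $\RR^{d-1}$, write $[f]:=(f^0,Kf^1)\in\RR^d$. If $\beta=t(1,\xi/K)$, then $[f]^\top\beta=tf(\xi)$.

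\begin{lemm}
\label{lemm:lp}
There is an integer constant $C_1$ such that the following holds for all sufficiently large integers $Q\ge d$, with $K:=Q^{C_1}$ and $H:=K^3$. Let $g_0\equiv1,g_1,\dots,g_J$ and $f_1,\dots,f_s$ be affine functions whose coefficients have absolute value at most $Q$. Put
\begin{align*}
\cX:=\{\xi:g_j(\xi)\ge0\text{ for all }j\},\qquad\Phi:=\sum_if_i,\qquad\Phi^*:=\max_\cX\Phi .
\end{align*}
Suppose that $\cX\subset[-Q,Q]^{d-1}$, that $\Phi^*\ge1$, and that some $\xi^\circ$ has $g_j(\xi^\circ)\ge1$ for all $j$.

Consider a training set of size at most $Q$ that consists of the \emph{soft} instances $[f_i]/H$ and one or more copies of each \emph{hard} instance $H^3[g_j]$. Let $\lambda=1/H$ and $\rho=0$. Then every hard instance has margin at least $\phi(0)/(2\alpha_0)$, and
\begin{align*}
\beta^*=t(1,\xi/K)\qquad\text{with}\qquad t\ge Q^{-O(1)},\quad\xi\in\cX,\quad\Phi(\xi)\ge\Phi^*-1/Q .
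\end{align*}
\end{lemm}

\begin{proof}
In this proof, exponents written $O(1)$ do not depend on $C_1$. Put $G:=H(F-s\phi(0))$ and $q(\beta):=\frac12\|\beta\|^2-\alpha_0[\Phi]^\top\beta$. The tangent bound on $\phi$ gives
\begin{align}
\label{eq:Glower}
G(\beta)\ge q(\beta)+H\sum_{z\text{ hard}}\phi(z^\top\beta).
\end{align}

Let $\xi^*$ maximize $\Phi$ on $\cX$. Put $\xi':=(1-1/H)\xi^*+\xi^\circ/H$ and $\beta':=\alpha_0\Phi^*(1,\xi'/K)$. At $\beta'$, every hard margin is at least $\alpha_0H^2$, and every soft margin has absolute value at most $Q^{O(1)}/H$. So \eqref{eq:losscond} gives $G(\beta')\le q(\beta')+Q^{O(1)}/H$. Evaluating $q(\beta')$, we obtain for large $C_1$
\begin{align}
\label{eq:Gupper}
G(\beta^*)\le G(\beta')\le-\tfrac12(\alpha_0\Phi^*)^2+Q^{O(1)}/K^2\le0 .
\end{align}

Everywhere $q\ge-\frac12\alpha_0^2\|[\Phi]\|^2\ge-K^2Q^{O(1)}$. By \eqref{eq:Glower} and \eqref{eq:Gupper}, each hard instance has loss at most $Q^{O(1)}/K\le\phi(0)/2$ at $\beta^*$. The tangent bound then shows that its margin is at least $\phi(0)/(2\alpha_0)$. For $g_0$, this says that the first coordinate $t$ of $\beta^*$ is at least $\phi(0)/(2\alpha_0H^3)$. We can thus write $\beta^*=t(1,\xi/K)$, and the other hard margins show that $\xi\in\cX$.

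Finally,
\begin{align*}
G(\beta^*)\ge q(\beta^*)\ge\tfrac12t^2-\alpha_0t\Phi(\xi)\ge-\tfrac12\alpha_0^2\max\{\Phi(\xi),0\}^2 .
\end{align*}
With \eqref{eq:Gupper} and $\Phi^*\ge1$, this gives $\Phi(\xi)\ge\Phi^*-Q^{O(1)}/K^2\ge\Phi^*-1/Q$.
\end{proof}

We now define the linear program. Let $a^\sigma\in\{0,1\}^D$ be vectors indexed by the addresses $\sigma\in\{0,1\}^m$, and let $\cB\subset\{0,1\}^D$. Put $\Gamma(\sigma):=1$ if $a^\sigma$ is orthogonal to some $b\in\cB$, and $\Gamma(\sigma):=0$ otherwise. Let $N$ be large, let $m,D=O(\log^2N)$, and let $V$ be an integer with $1\le V\le\sqrt N$. Write $\pty(j)\in\{0,1\}$ for the parity of an integer, applied coordinatewise to vectors. Define the affine functions
\begin{align*}
\dist_\sigma(u):=\sum_{l:\sigma_l=0}u_l+\sum_{l:\sigma_l=1}(1-u_l).
\end{align*}

The variables are $\xi=(c,u,e,w,o)\in\RR^m\times\RR^m\times\RR^m\times\RR^D\times\RR$, so that $d=3m+D+2$. The polytope $\cX$ is given by $\|\xi\|_\infty\le N$ and
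\begin{align}
\label{eq:c1}
&e_l\ge2jc_l-j^2+|u_l-\pty(j)| &&\text{for $l\in[m]$ and integers $|j|\le V+1$},\\
\label{eq:c2}
&w_p\ge1-\dist_\sigma(u) &&\text{for all $p\in[D]$ and $\sigma$ with $a^\sigma_p=0$},\\
\label{eq:c3}
&o\ge1-\textstyle\sum_pb_p(1-w_p) &&\text{for all $b\in\cB$},
\end{align}
together with $w\ge0$ and $o\ge0$. Each constraint \eqref{eq:c1} is a pair of linear inequalities. At the point $c=u=0$, $e_l=w_p=2$, $o=D+2$, every inequality has slack at least $1$.

There are two kinds of soft functions. With $\eta:=1/(24ND)$, they are
\begin{align*}
\text{the \emph{anchor}:}\quad&f_{\rm a}(\xi):=2N^2-\frac2N\sum_le_l,\\
\text{the \emph{probes}:}\quad&f_{s,\theta}(\xi):=2(s^\top c-\theta)+\eta(1-2o),
\end{align*}
where $s\in\{-1,0,1\}^m$ and $\theta$ is an integer with $|\theta|\le mV$. We convert the constraints and the soft functions into instances as in Lemma~\ref{lemm:lp}, with $Q:=N^{10}$.

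\begin{lemm}
\label{lemm:readout}
Suppose that a training set of size at most $N$ consists of one or more copies of every hard instance, $\omega N/2$ anchors, and $n_{\rm p}\ge1$ probes whose vectors $s$ sum to $v$. Suppose that $\|v\|_\infty\le V$ and $V|1-\omega|\le1/20$. Then the trained classifier gives positive margins to the anchor and to all hard instances. It gives a negative margin to a probe $(s,\theta)$, whether or not the probe is in the training set, if and only if
\begin{align*}
s^\top v<\theta,\qquad\text{or}\qquad s^\top v=\theta\ \text{ and }\ \Gamma(\pty(v))=1 .
\end{align*}
All these margins have absolute value at least $N^{-O(1)}$.
\end{lemm}

\begin{proof}
Let $\sigma:=\pty(v)$. Define $\xi^*$ by $c=v$, $u=\sigma$, $e_l=v_l^2$, $w_p=1-a^\sigma_p$ and $o=\Gamma(\sigma)$. This point is feasible: \eqref{eq:c1} holds because $(j-v_l)^2\ge|\pty(j)-\pty(v_l)|$, and the other constraints follow from the definitions. The constant in the anchor ensures that $\Phi(\xi^*)\ge1$. Up to an additive constant,
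\begin{align*}
\Phi(\xi)=\sum_l(2v_lc_l-\omega e_l)-2\eta n_{\rm p}o .
\end{align*}

Let $\xi\in\cX$, and put $x_l:=|c_l-v_l|$ and $y_l:=|u_l-\sigma_l|$. The constraints \eqref{eq:c1} for $j=v_l$ and $j=v_l\pm1$ give
\begin{align*}
e_l-2v_lc_l+v_l^2\ge\max\{y_l,\ 2x_l-y_l\}\ge\tfrac12(x_l+y_l).
\end{align*}
Since $\omega\ge19/20$ and $|v_l||1-\omega|\le1/20$, it follows that
\begin{align}
\label{eq:sharp1}
(2v_l^2-\omega v_l^2)-(2v_lc_l-\omega e_l)
\ge\frac\omega2(x_l+y_l)-2|v_l||1-\omega|x_l\ge\tfrac13(x_l+y_l).
\end{align}

Next, $w\ge0$ and \eqref{eq:c2} give $w_p\ge1-a^\sigma_p-\|y\|_1$ for every $p$. Then $o\ge0$ and \eqref{eq:c3} give $o\ge\Gamma(\sigma)-D\|y\|_1$. Hence
\begin{align}
\label{eq:sharp2}
o-\Gamma(\sigma)\ge|o-\Gamma(\sigma)|-2D\|y\|_1 .
\end{align}
As $4\eta n_{\rm p}D\le1/6$, the inequalities \eqref{eq:sharp1} and \eqref{eq:sharp2} yield
\begin{align*}
\Phi(\xi^*)-\Phi(\xi)\ge\tfrac13\|c-v\|_1+2\eta|o-\Gamma(\sigma)| .
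\end{align*}

So $\xi^*$ is optimal. The point $\xi$ provided by Lemma~\ref{lemm:lp} makes the left side at most $1/Q$. Thus, for every probe,
\begin{align*}
\bigl|f_{s,\theta}(\xi)-2(s^\top v-\theta)-\eta(1-2\Gamma(\sigma))\bigr|\le7/Q\le\eta/2 .
\end{align*}
The margin of the probe is $tf_{s,\theta}(\xi)/H$, and $s^\top v-\theta$ is an integer. This proves the claims about probes. The anchor satisfies $f_{\rm a}\ge1$ on $\cX$, and the hard instances are covered by Lemma~\ref{lemm:lp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
We may assume that $\delta\le1/2$. Take an OV instance with $\nu$ vectors on each side, where $\nu$ is large, and let $\cB$ be its second set. Put
\begin{align*}
N:=2\lceil\nu(\log_2\nu)^4\rceil,\qquad\ell:=\lceil\log_2N\rceil,\qquad V:=\lfloor\sqrt N/\ell^2\rfloor,
\end{align*}
and let $m$ be the largest integer with $2^m\le\sqrt N/\ell^7$. Then $|\cB|\le N/\ell^3$ and $D\le\ell^2$. Split the first set into at most $\sqrt N\ell^{O(1)}$ blocks of $2^m$ vectors, repeating vectors if necessary. We show that one LOOCV computation decides whether a block $\{a^\sigma\}$ contains a vector orthogonal to some $b\in\cB$.

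\emph{The distribution.}
With probability $1/2$, draw the anchor. With probability $\ell^{-6}$, draw a probe. In a probe the coordinates of $s$ are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and $\theta$ is an independent uniform integer in $[-mV,mV]$. With the remaining probability, draw a uniformly random hard instance.

Multiplying all instances by $24NDH$ and $\lambda$ by the square of this number changes no margin. It makes the instances nonzero integer vectors and $\lambda$ an integer, all of size $N^{O(1)}$. So Assumption~\ref{assu} holds with $L=O(\log N)$. A sample can be generated in time $N\ell^{O(1)}$.

\emph{Typical samples.}
Fix any $n$ with $N-\sqrt N\le n\le N$, and let $v$ be the sum of the vectors $s_h$ of the sampled probes. The following events hold together with probability $1-o(1)$, uniformly in $n$.
\begin{itemize}
\item[(1)] Every hard instance occurs at least twice. There are $|\cB|+O(mV+D2^m)\le2N/\ell^3$ of them, so each has expected count $\Omega(\ell^3)$. Chernoff's inequality and a union bound apply.
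\item[(2)] The number of anchors is within $\ell\sqrt N$ of $N/2$, by Chebyshev's inequality. Then $V|1-\omega|\le3/\ell\le1/20$, even after one anchor is removed.
\item[(3)] $\|v\|_\infty\le V-1$. Each of the $m\le\ell$ coordinates has mean zero and variance at most $N/\ell^6$, so it violates this bound with probability $O(\ell^{-2})$.
\item[(4)] For every $\sigma\in\{0,1\}^m$, at least $\ell\sqrt N/4$ probes have $\pty(s_h)=\sigma$. Indeed, $\pty(s)$ is uniform, so each expected count is at least $\ell\sqrt N/2$. Again Chernoff's inequality and a union bound apply.
\end{itemize}
On these events, Lemma~\ref{lemm:readout} applies to each of the $n$ leave-one-out training sets. Only probes are misclassified, and the number of LOOCV errors is
\begin{align}
\label{eq:errors}
\bigl|\{h:s_h^\top(v-s_h)<\theta_h\}\bigr|
+\bigl|\{h:s_h^\top(v-s_h)=\theta_h,\ \Gamma(\pty(v-s_h))=1\}\bigr|,
\end{align}
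where $h$ ranges over the probes. All left-out margins have absolute value at least $N^{-O(1)}$. So tolerance $\kappa^{-1}$ does not affect this count, once $\kappa=N^{O(1)}$ is chosen large enough.

\emph{Reading the answer.}
The first term of \eqref{eq:errors} can be computed directly in time $N\ell^{O(1)}$, so the LOOCV error reveals the second. If the block has no orthogonal pair with $\cB$, the second term is zero.

Suppose instead that $\Gamma(\sigma^*)=1$ for some $\sigma^*$. Condition on everything except the $\theta_h$; this determines the events (1)--(4). By (4), at least $\ell\sqrt N/4$ probes have $\pty(v-s_h)=\sigma^*$. By (3), each of them has $|s_h^\top(v-s_h)|\le mV$. Each therefore satisfies $\theta_h=s_h^\top(v-s_h)$ independently, with probability $1/(2mV+1)\ge N^{-1/2}$. So the second term is positive with probability at least $1-e^{-\ell/4}$.

An algorithm as in the theorem would thus decide one block with probability at least $2/3-o(1)$, in time $N^{3/2-\delta}\ell^{O(1)}$. Take a majority over $O(\ell)$ independent samples for each block. This solves OV with high probability in time $N^{2-\delta}\ell^{O(1)}=O(\nu^{2-\delta/2})$, which contradicts the OV conjecture.

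\emph{Arbitrary datasets.}
Keep $N$, but take $V=1$ and a single block with $\nu\le2^m<2\nu$. Use $N/2$ anchors, two copies of each hard instance, and the probes $(s,-\|s\|^2)$ and $(-s,-\|s\|^2)$ for all $s\in\{0,1\}^m$. The dataset has size $N/2+O(\nu D)\le N$, and $v=0$. Lemma~\ref{lemm:readout} again applies to every leave-one-out set, and every probe satisfies $s_h^\top(v-s_h)=\theta_h$. By \eqref{eq:errors}, the LOOCV error is positive exactly when an orthogonal pair exists. One LOOCV computation now solves OV, which gives the exponent $2-\delta$.
\end{proof}

\end{document}
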